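\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\km}{\kappa}
\newcommand{\kms}{\kappa_S}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}[1]{\mbox{$(#1)$}}

\begin{document}
\begin{frontmatter}

\title{Approximate Uniqueness of Knowledge Measures on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{Knowledge Measure} (KM) assigns an amount of information to each propositional formula. Straccia and Casini~\cite{SC24} axiomatise KMs relative to one probability distribution over finitely many worlds, and identify them with Shannon's surprisal in order to quantify belief change. For a fixed distribution, the axioms force this identification only in two degenerate cases. We ask how many digits of Shannon's measure they do determine.

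Let a fair letter count as one bit, and let $n$ be large. We show that \ii{i} under the uniform distribution on $n$ letters, every KM is within $O(n^6 2^{-n})$ of Shannon's measure on every satisfiable formula, which is optimal up to the factor $n^6$; \ii{ii} on a formula that uses at most a small constant fraction of these letters, the largest possible deviation has exact order $(\log m)/(n2^n)$, where $m$ is the odd part of the number of models; and \ii{iii} if an arbitrary distribution is extended by $n$ independent fair letters, the bound in \ii{i} holds for all formulae of the original language with probability at least $2^{-n}$, whereas below probability $1/(2^n+1)$ the deviation can be unbounded. For beliefs of probability at least $2^{-n}$, the same accuracy follows for the information lost or gained in contraction, expansion and revision.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

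\noindent \emph{Knowledge Measures} (KMs) were introduced by Straccia~\cite{Straccia20} to express numerically how much a knowledge base says about the actual world. Straccia and Casini~\cite{SC24} define them relative to a probability distribution $\pr$ by three axioms: tautologies and contradictions get the extreme values, less probable formulae carry more information, and information adds up over independent formulae. They then use KMs both to define AGM belief change operators~\cite{AGM85} and to measure how much information a change loses or gains.

The numerical part of this framework rests on the statement that every KM is a multiple of Shannon's measure $-\log_2\pr(\phi)$~\cite[Proposition~5]{SC24}. This is a classical theorem if one function of the probability has to serve all distributions at once. The axioms, however, concern a single distribution on a finite alphabet. There, only finitely many probabilities occur, few formulae are independent, and uniqueness fails.

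The framework itself suggests a remedy, since it extends a distribution to a larger alphabet by making the new letters fair and independent. Each new letter creates new instances of the axioms. So we ask:
\begin{quote}
\emph{With $n$ fair letters available, how closely do the KM axioms determine the information carried by a formula?}
\end{quote}

\paragraph{Contribution} The textbook uniqueness argument, which conjoins independent copies of a formula, determines about $\log_2 n$ binary digits. We show that the axioms determine about $n$. More precisely, with a fair letter as the unit and for large $n$:
\ii{i} under the uniform distribution on $n$ letters, the largest deviation of a KM from Shannon's measure, over all satisfiable formulae, lies between $2^{-n-1}$ and $O(n^62^{-n})$;
\ii{ii} for each such formula with at most $cn$ letters, where $c>0$ is a small absolute constant, we find the largest deviation up to a constant factor, and give an explicit KM that attains this order;
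\ii{iii} for an arbitrary distribution extended by $n$ letters, a formula $\phi$ of the original language with $\pr(\phi)\geq 2^{-n}$ has deviation $O(\min\{n^6,1/\pr(\phi)\}\,2^{-n})$, and no bound is possible in general once $\pr(\phi)<1/(2^n+1)$; and
\ii{iv} for a fixed rational distribution and a fixed formula whose probability is neither zero nor a power of two, the largest deviation has exact order $1/(n2^n)$.

Section~\ref{prelim} fixes the definitions. Section~\ref{main} states the results and explains their proofs, and Section~\ref{bc} applies them to belief change. Section~\ref{concl} discusses earlier work and what remains open. Full proofs are in the appendix.

\section{Background}\label{prelim}

\noindent Let $\Sigma$ be a finite alphabet of propositional letters. A \emph{world} is a truth assignment to $\Sigma$. We allow $\Sigma=\emptyset$, which has exactly one world. Given a distribution $\pr$ on worlds, $\pr(\phi)$ is the total probability of the models of $\phi$, and a world is \emph{possible} if its probability is positive. Two formulae are \emph{independent} if $\pr(\phi\land\psi)=\pr(\phi)\pr(\psi)$. Throughout, $\log$ means $\log_2$.

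\begin{definition}[\cite{SC24}]
A \emph{KM for $\pr$} is a map $\km$ from formulae to $[0,\infty]$ such that
\begin{description}
\item[(KM1)] $\km(\top)=0$ and $\km(\bot)=\infty$;
\item[(KM2)] $\pr(\phi)\leq\pr(\psi)$ implies $\km(\psi)\leq\km(\phi)$, and likewise with $<$ on both sides;
\item[(KM3)] $\km(\phi\land\psi)=\km(\phi)+\km(\psi)$ for independent $\phi$ and $\psi$.
\end{description}
\end{definition}

\noindent \emph{Shannon's measure} $\kms(\phi)=-\log\pr(\phi)$ is a KM. Under the uniform distribution it coincides with the model-counting measure of~\cite{Straccia20}.

For $n\geq1$, let $\ell_1,\ldots,\ell_n$ be \emph{fresh} letters, that is, letters outside $\Sigma$. As in~\cite{SC24}, the \emph{extension} of $\pr$ to $\Sigma\cup\{\ell_1,\ldots,\ell_n\}$ divides the probability of each world equally among its $2^n$ completions. Formulae over $\Sigma$ keep their probabilities, so we denote the extension by $\pr$ too. Any KM for the extension has $0<\km(\ell_1)<\infty$. Requiring $\km(\ell_1)=1$ therefore only fixes the unit.

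\begin{definition}[Indeterminacy]
An \emph{$n$-KM for $\pr$} is a KM $\km$ for the extension of $\pr$ by $n$ fresh letters with $\km(\ell_1)=1$. The \emph{indeterminacy} of a formula $\phi$ of positive probability is
\[
I_n(\phi)=\sup\{\,|\km(\phi)-\kms(\phi)| : \km \text{ is an $n$-KM for } \pr\,\}\ .
\]
\end{definition}

\begin{remark}
For $\Sigma=\emptyset$, the $n$-KMs are just the KMs for the uniform distribution on $n$ letters, measured in bits. We call this the \emph{uniform case}.
\end{remark}

\begin{example}[Running example]\label{runA}
In the uniform case, let $y=\km(\ell_1\lor\ell_2)$. Shannon's value is $\log(4/3)\approx0.415$. For $n=2$, the only non-trivial independent pairs consist of formulae of probability $1/2$, and every $y\in(0,1)$ is allowed. For $n=4$, two independent copies of the clause have a conjunction of probability $9/16>1/2$, so $y<1/2$. For $n=6$, three copies give $27/64<1/2$, so $y>1/3$. In general, placing $(3/4)^{\lfloor n/2\rfloor}$ between consecutive powers of two gives $I_n(\ell_1\lor\ell_2)=O(1/n)$.
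\end{example}

\noindent Finally, write a positive rational as $x=2^j a/b$ with $j\in\mathbb{Z}$ and $a,b$ odd, and put
\[
\rho(x)=\log(a/b)\ .
\]
Then $\rho(xx')=\rho(x)+\rho(x')$, and $\rho(x)=0$ iff $x$ is a power of two. In the uniform case, $\rho(\pr(\phi))$ is the logarithm of the odd part of the number of models of $\phi$.

\section{How far the axioms determine a knowledge measure}\label{main}

\subsection{Measures other than Shannon's}

\noindent We begin with an easy observation: exact uniqueness almost never holds.

\begin{proposition}\label{exact}
All KMs for $\pr$ are positive multiples of $\kms$ iff $\pr$ has a single possible world, or two possible worlds of probability $1/2$ each.
\end{proposition}

\noindent In particular, uniqueness fails for every extension by $n\geq 2$ letters. For rational distributions there is an explicit alternative to $\kms$, which will turn out to be extremal up to constant factors on short formulae.

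\begin{proposition}\label{adic}
Suppose that the probabilities of all worlds over $\Sigma$ are multiples of $1/d$, for an integer $d\geq1$. Then
\begin{equation}\label{eqadic}
\boxed{\ \km(\phi)=\kms(\phi)-\frac{\rho(\pr(\phi))}{d\,2^n\,(n+\log d)}\ }
\end{equation}
is an $n$-KM for $\pr$, where $\km(\phi)=\infty$ if $\pr(\phi)=0$.
\end{proposition}

\subsection{The uniform distribution}

\noindent The following is our main result.

\begin{proposition}\label{uniform}
There are absolute constants $c,C,n_0>0$ such that, in the uniform case, the following hold for all $n\geq n_0$ and all satisfiable formulae $\phi$ over $\ell_1,\ldots,\ell_n$.
\begin{enumerate}
\item We have
\[
\frac{\rho(\pr(\phi))}{n2^n}\ \leq\ I_n(\phi)\ \leq\ C\,\frac{n^6}{2^n}\ .
\]
\item If at most $cn$ letters occur in $\phi$, then
\[
\boxed{\ \frac{\rho(\pr(\phi))}{n2^n}\ \leq\ I_n(\phi)\ \leq\ C\,\frac{\rho(\pr(\phi))}{n2^n}\ }
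\]
\end{enumerate}
\end{proposition}

\noindent A formula with $2^n-1$ models has $I_n(\phi)\geq2^{-n-1}$ by the lower bound. So the upper bound in part~1 is optimal up to the factor $n^6$. It also covers formulae that involve all $n$ letters, for which there is no room to form even one copy on other letters.

Both proofs start by turning a KM into a completely additive arithmetic function $g$ that is increasing up to $2^{n-1}$. For part~1, we show that multiplying or dividing a large model count by a small integer $k$, and then rounding, costs an error of order $k2^{-n}$. We then show that polynomially many such moves, with $k=O(n^2)$, lead from any count to any other. This part is elementary.

For part~2, we show that $g-\log$ is $O(2^{-n})$ on all prime powers up to $2^{cn}$. An error at $3$ is multiplied by $j$ at $3^j$, and this explains the additional factor $1/n$. Here we use a theorem of Matom\"aki and Radziwi{\l}{\l} on multiplicative functions in short intervals~\cite{MR20}.

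\begin{example}[Running example cont.]
As $\rho(3/4)=\log3$, the indeterminacy of $\ell_1\lor\ell_2$ has exact order $1/(n2^n)$. This is smaller than the spacing $2^{-n}$ of the probabilities that the language can express.
\end{example}

\subsection{Arbitrary distributions}

\noindent The next bound depends neither on the size of $\Sigma$ nor on the arithmetic nature of the probabilities.

\begin{proposition}\label{general}
There are absolute constants $C,n_0$ such that, for every distribution $\pr$ on a finite alphabet $\Sigma$, every $n\geq n_0$ and every formula $\phi$ over $\Sigma$ with $\pr(\phi)\geq2^{-n}$,
\[
\boxed{\ I_n(\phi)\ \leq\ \frac{C}{2^n}\,\min\Big\{n^6,\frac{1}{\pr(\phi)}\Big\}\ }
\]
\end{proposition}

\noindent Thus $n$ fresh letters fix any surprise of at most $n$ bits to $n-O(\log n)$ binary places. The threshold $2^{-n}$ is essentially exact, and so is the error $O(2^{-n})$ for probabilities bounded away from zero.

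\begin{proposition}\label{sharp}
Let $\Sigma=\{p\}$, let $x=\pr(p)$ be transcendental, and let $n\geq1$.
\begin{enumerate}
\item If $x<1/(2^n+1)$, then $I_n(p)=\infty$.
\item If $1/2<x<1/2+2^{-n-4}$, then $I_n(p)\geq2^{-n-3}$.
\end{enumerate}
\end{proposition}

\noindent For a fixed rational distribution, such as those in the examples of~\cite{SC24}, we obtain the exact rate for each formula.

\begin{proposition}\label{rational}
Fix a distribution $\pr$ with rational values and a formula $\phi$ over $\Sigma$ with $\pr(\phi)>0$. If $\pr(\phi)$ is a power of two, then $I_n(\phi)=0$ for all large $n$. Otherwise $I_n(\phi)=\Theta(1/(n2^n))$, with constants depending on $\pr$ and $\phi$.
\end{proposition}

\noindent In the latter case, the least number of fresh letters that fixes $\km(\phi)$ to within $\varepsilon$ is $\log(1/\varepsilon)-\log\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

\section{Consequences for belief change}\label{bc}

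\noindent We recall the operators of~\cite{SC24}. The \emph{KM-contraction} $\phi\div\alpha$ keeps the possible models of $\phi$. If all of them satisfy $\alpha$, it adds the possible models of $\neg\alpha$ on which $\km$ is least. \emph{Expansion} gives $\phi\land\alpha$, and \emph{KM-revision} gives $(\phi\div\neg\alpha)\land\alpha$. If $\psi$ is the result of the change, the \emph{information loss} of a contraction is $\km(\phi)-\km(\psi)$. The \emph{information gain} of an expansion and the \emph{information change} of a revision are $\km(\psi)-\km(\phi)$.

By (KM2), all KMs order the worlds in the same way. Hence the operators do not depend on the choice of KM, and Proposition~\ref{exact} has no effect on the qualitative results of~\cite{SC24}. The amounts of information do depend on this choice, and so does their order.

\begin{example}[Running example cont.]
Let $\alpha=\ell_1\lor\ell_2$. Contracting $\ell_1$ by $\alpha$ gives $\ell_1\lor\neg\ell_2$, with loss $1-y$. Contracting $\alpha$ by $\alpha$ gives $\top$, with loss $y$. According to $\kms$ the first contraction loses more. For $n=2$, the KM with $y=0.9$ says the opposite. For $n\geq4$, all KMs agree with $\kms$ on this comparison, since $y<1/2$.
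\end{example}

\noindent The closed forms in~\cite[Corollaries~1 and~3]{SC24} evaluate these quantities with $\kms$. For other KMs they hold in the following approximate sense.

\begin{corollary}\label{change}
Let $C,n_0$ be as in Proposition~\ref{general}, let $n\geq n_0$, and let $\km$ be an $n$-KM for $\pr$. Let $\phi,\alpha$ be formulae over $\Sigma$, and let $\psi$ be the KM-contraction, the expansion or the KM-revision of $\phi$ by $\alpha$. If $\pr(\phi)\geq2^{-n}$ and $\pr(\psi)\geq2^{-n}$, then
\[
\Big|\km(\psi)-\km(\phi)-\log\frac{\pr(\phi)}{\pr(\psi)}\Big|\ \leq\ 2C\,\frac{n^6}{2^n}\ .
\]
\end{corollary}

\noindent For contraction, the condition on $\psi$ follows from the one on $\phi$.

\section{Conclusions, related and future work}\label{concl}

\noindent Apart from two degenerate cases, the KM axioms for a fixed distribution do not single out Shannon's measure. With $n$ fair letters they determine it up to an error exponentially small in $n$. This holds for all satisfiable formulae in the uniform case, and in general for the formulae of the original language that carry at most $n$ bits.

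\paragraph{Closely related work}
The axioms, the extension of a distribution and the measures of change come from~\cite{SC24}, which builds on~\cite{Straccia20} and on Shannon~\cite{Shannon48}. The closest conceptual precedent is Halpern's proof that Cox's theorem fails on finite domains~\cite{Halpern99a}. He also discusses its repair by adjoining infinitely many irrelevant coin tosses, a device he traces to Savage~\cite{Halpern99b}. We study the analogous repair for KMs with finitely many tosses, and are not aware of earlier rates for it.

The underlying arithmetic has a long history. Erd\H{o}s~\cite{Erdos46} proved that a monotone additive function is a multiple of the logarithm. Wirsing~\cite{Wirsing70} proved that an additive function whose consecutive differences are bounded below is such a multiple up to a bounded error. Both hypotheses concern all integers. Elliott~\cite[Theorem~10.1]{Elliott85} has a finite version, which bounds the variance up to $X$ by mean-square differences up to a power of $X$. Mangerel~\cite{Mangerel22} works at a single scale and obtains mean estimates, with errors proportional to a quadratic norm of the function. Proposition~\ref{uniform} requires bounds at individual integers, including those at the very top of the range, and we have not found such bounds in the literature.

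Several of our tools are borrowed. The idea of applying the Matom\"aki--Radziwi{\l}{\l} theorem to the exponential of an additive function is taken from~\cite{Mangerel22}. Lemma~\ref{dioph} begins with the standard pigeonhole argument for the Prouhet--Tarry--Escott problem, and then uses a linear recurrence; additive functions that satisfy recurrences were studied in~\cite{LSS81}. Lemma~\ref{cover} is a quantitative variant of the Fej\'er-kernel proof of Kronecker's theorem~\cite{BJ32}. Lemma~\ref{prog} uses Tur\'an's second moment method.

\paragraph{Future work}
Three questions remain open.
\ii{i} We do not know whether $\max_\phi I_n(\phi)=O(2^{-n})$ in the uniform case, that is, whether the factor $n^6$ can be removed.
\ii{ii} Our results are asymptotic: the proofs give a very small $c$ and large $C$ and $n_0$. Good bounds for small alphabets would be useful.
\ii{iii} Fair letters are only one source of independence, and the same question can be asked for the independences of a Bayesian network.

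\appendix

\section{Proofs}\label{proofs}

\noindent We put $N=2^n$ and $M=N/2$, and write $\|y\|$ for the distance from $y$ to the nearest integer. Unless stated otherwise, implied constants and the meaning of ``large $n$'' depend neither on $\pr$ nor on $\km$. By (KM1) and (KM2), every KM has the form $\km(\phi)=f(\pr(\phi))$, where $f$ is strictly decreasing on the set of probabilities of formulae, $f(1)=0$, and $f$ is finite except at $0$.

\subsection{Constructions}

\begin{proof}[Proof of Proposition~\ref{exact}]
In the two listed cases, at most one probability other than $0$ and $1$ occurs, and the claim is clear. Otherwise, the least probability $\varepsilon$ of a possible world is below $1/2$. Let $\km$ agree with $\kms$, except that its value on formulae of probability $1-\varepsilon$ is halved. No probability lies strictly between $1-\varepsilon$ and $1$, so (KM1) and (KM2) hold.

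Let $\phi$ and $\psi$ be independent. If one of them has probability $0$ or $1$, then (KM3) is trivial, so assume not. If $\pr(\phi)=1-\varepsilon$, then $\neg\phi$ has exactly one possible model. Hence $\varepsilon\,\pr(\psi)=\pr(\neg\phi\land\psi)\in\{0,\varepsilon\}$, a contradiction. The same applies to $\psi$. So $\phi$, $\psi$ and $\phi\land\psi$ all have probability below $1-\varepsilon$, and (KM3) is inherited from $\kms$. Finally, $\km$ agrees with $\kms$ at probability $\varepsilon$ but not at $1-\varepsilon$, so it is not a multiple of $\kms$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{adic}]
As $\rho$ turns products into sums and vanishes at $1$ and $1/2$, we have (KM1), (KM3) and $\km(\ell_1)=1$. Each positive probability has the form $m/(dN)$ with $1\leq m\leq dN$. In passing from $m$ to $m+1\leq dN$, the first term of Eq.~\ref{eqadic} decreases by $\log(1+1/m)\geq1/m>1/(dN)$. The second changes by at most $1/(dN)$, since $\rho(m)$ and $\rho(m+1)$ lie in $[0,\log(dN)]$. This gives (KM2), and hence also $\km\geq0$.
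\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
For $z\in(0,1)$, let $\pr_z$ be the extended distribution in which $p$ has probability $z$. For each formula $\phi$ we have $N\pr_z(\phi)=az+b(1-z)$, with integers $0\leq a,b\leq N$ that do not depend on $z$. Independence of two formulae is thus a polynomial equation in $z$ with rational coefficients. If it holds at the transcendental number $x$, it holds for all $z$.

The difference of the probabilities of two formulae is $(az+b(1-z))/N$, now with integers $|a|,|b|\leq N$. Unless it vanishes identically, it can vanish in $(0,1)$ only at $z=|b|/(|a|+|b|)$ with $a,b\neq0$. Such a point is at least $1/(N+1)$, and it either equals $1/2$ or differs from $1/2$ by at least $1/(4N)$. So the order of the formulae by probability is constant on each of the intervals
\[
\Big(0,\frac1{N+1}\Big)\qquad\text{and}\qquad\Big(\frac12,\frac12+\frac1{4N}\Big)\ .
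\]
Consequently, $-\log\pr_z(\cdot)$ is an $n$-KM for $\pr$ whenever $z$ lies in the same interval as $x$. For part~1, let $z\to0$. For part~2, take $z=1/2+1/(5N)$, which gives $\log(z/x)\geq z-x>1/(8N)$.
\end{proof}

\subsection{From KMs to additive functions}

\noindent From now on, $n$ is large and $\km=f\circ\pr$ is an $n$-KM. A function $g$ on the positive integers is \emph{completely additive} if $g(ab)=g(a)+g(b)$ for all $a,b$.

\begin{lemma}\label{reduce}
There is a completely additive function $g$, increasing on $\{1,\ldots,M\}$ and with $g(2)=1$, such that
\[
f(a/2^i)=i-g(a)\qquad\text{for } 0\leq i\leq n \text{ and } 1\leq a\leq\min\{2^i,M\}\ .
\]
\end{lemma}

\begin{proof}
For $1\leq a\leq2^i$, any $i$ fresh letters carry a formula of probability $a/2^i$. Formulae on disjoint sets of fresh letters are independent. Hence
\begin{equation}\label{split}
f(ab/2^{i+j})=f(a/2^i)+f(b/2^j)\qquad(a\leq2^i,\ b\leq2^j,\ i+j\leq n)\ .
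\end{equation}
It follows that $f(2^{-j})=j$ for $j\leq n$, and that $\gamma(a):=n-f(a/N)$ equals $i-f(a/2^i)$ whenever $a\leq2^i\leq N$. If $ab\leq M$, then $i=\lceil\log a\rceil$ and $j=\lceil\log b\rceil$ satisfy $i+j<\log(ab)+2\leq n+1$. So Eq.~\ref{split} gives $\gamma(ab)=\gamma(a)+\gamma(b)$. Let $g$ be any completely additive function that agrees with $\gamma$ on the primes up to $M$. Then $g=\gamma$ on $\{1,\ldots,M\}$.
\end{proof}

\noindent Define $H\colon\mathbb{R}\to\mathbb{R}$ by
\[
H(t)=g(\lfloor2^t\rfloor)\ \text{ for } M/2\leq2^t<M\ ,\qquad H(t+1)=H(t)+1\ .
\]
Then $H$ is non-decreasing, $H(t)-t$ is bounded, and $H(\log m)=g(m)$ for $1\leq m\leq M$. Call a pair $(s,r)$ of reals a \emph{step} if
\[
H(t+s)\geq H(t)+r\qquad\text{for all } t\ .
\]
It suffices to check this for $t$ in a half-open interval of length $1$. The pairs $(j,j)$ with $j\in\mathbb{Z}$ are steps. Sums of steps are steps, and a step remains one if $s$ is increased or $r$ is decreased. Moreover, \emph{every step has $s\geq r$}, because $jr\leq H(js)=js+O(1)$ for all $j\geq1$.

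\begin{lemma}\label{steps}
Let $2\leq k\leq M/4$ be an integer and let $\sigma=\pm1$. Then $|g(k)-\log k|\leq6k/M$, and $(\sigma\log k+6k/M,\ \sigma\log k-6k/M)$ is a step.
\end{lemma}

\begin{proof}
Let $y$ be real with $M/(4k)\leq y<M/(2k)$, and let $a=\lceil y\rceil$. Then $ka\leq M$ and $\log y\leq\log a\leq\log y+6k/M$. Therefore
\begin{align*}
H(\log y+\log k+6k/M)&\geq g(ka)=g(a)+g(k)\geq H(\log y)+g(k)\ ,\\
H(\log y+6k/M)&\geq g(a)=g(ka)-g(k)\geq H(\log y+\log k)-g(k)\ .
\end{align*}
So $(\sigma\log k+6k/M,\ \sigma g(k))$ is a step for both signs. Since steps have $s\geq r$, the first claim follows. The second follows from the first by decreasing $r$.
\end{proof}

\subsection{The bound for all formulae}

\begin{lemma}\label{dioph}
Let $L\geq12$ and $1\leq T\leq2^L$ be integers, and let $K=88L^2$. Then
\[
\sum_{k=2}^{K}\|T\log k\|\geq\frac12\ .
\]
\end{lemma}

\begin{proof}
Put $D=8L^2$ and $\varepsilon=2^{-2L}$, so that $K=11D$. To each subset $S$ of $\{0,\ldots,D-1\}$ attach the vector $\big(\sum_{i\in S}(i/D)^j\big)_{0\leq j\leq2L}$, where $0^0=1$. These vectors lie in at most
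\[
(D/\varepsilon+1)^{2L+1}\leq2^{3L(2L+1)}<2^D
\]
half-open boxes of side $\varepsilon$, so two subsets share a box. Subtracting their indicator functions gives $c_0,\ldots,c_{D-1}\in\{-1,0,1\}$, not all zero, such that $\mu_j:=\sum_ic_i(i/D)^j$ satisfies $|\mu_j|<\varepsilon$ for $0\leq j\leq2L$. The integer $\mu_0$ is then $0$. Also $|\mu_j|\leq D$ for every $j$. For $k\geq2D$, expanding $\ln(1+i/k)$ gives
\begin{equation}\label{small}
\Big|T\sum_ic_i\log(k+i)\Big|
\leq\frac{T}{\ln2}\sum_{j\geq1}|\mu_j|\Big(\frac Dk\Big)^j
\leq\frac{(D+1)2^{-L}}{\ln2}<\frac12\ .
\end{equation}

Suppose that the lemma fails. For $2\leq k\leq K$, let $u_k$ be the unique integer nearest to $T\log k$. As $T$ is an integer, $u_{2k}=u_k+T$ whenever $2k\leq K$. For $2D\leq k\leq10D$, our supposition and Eq.~\ref{small} show that the integer $\sum_ic_iu_{k+i}$ has absolute value below $1$. So it is zero.

After discarding zero coefficients at both ends, this is a linear recurrence of some order $d$ with $1\leq d<D$ and non-zero end coefficients. It can be run in both directions. Thus there is a solution $(U_k)_{k\in\mathbb{Z}}$ with $U_k=u_k$ for $3D\leq k\leq10D$. It has the form $U_k=\sum_\lambda p_\lambda(k)\lambda^k$, with non-zero complex numbers $\lambda$ and polynomials $p_\lambda$ such that $\sum_\lambda(1+\deg p_\lambda)\leq d$.

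The sequence $W_k=U_{2k}-U_k-T$ has the same form, with $2d+1$ in place of $d$. It therefore satisfies, on all of $\mathbb{Z}$, a recurrence of order at most $2d+1$ with non-zero end coefficients. But $W_k=0$ for the $2D+1$ consecutive values $3D\leq k\leq5D$. Hence $W$ vanishes identically, which contradicts $W_0=-T$.
\end{proof}

\begin{lemma}\label{cover}
Let $n$ be large and $K=352n^2$. For every real $s$ there are integers $z_2,\ldots,z_K\in[-K,K]$ with $\big\|s-\sum_kz_k\log k\big\|\leq1/N$.
\end{lemma}

\begin{proof}
Put $L=2n$, so that $K=88L^2$ and $N^2=2^L$, and put $R=KL$. Choose the $z_k$ independently, with $z_k+R$ binomial with parameters $2R$ and $1/2$. Let $\Lambda=\sum_kz_k\log k$. For integers $T$ with $1\leq|T|\leq N^2$, Lemma~\ref{dioph} and the Cauchy--Schwarz inequality give $\sum_k\|T\log k\|^2\geq1/(4K)$. Since $|\cos\pi y|\leq e^{-\pi^2\|y\|^2/2}$, we obtain
\[
|\E\,e^{2\pi iT\Lambda}|=\prod_k\cos^{2R}(\pi T\log k)\leq e^{-\pi^2L/4}\leq e^{-2L}\ .
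\]
Consider the Fej\'er kernel
\[
\Phi(y)=\sum_{|T|<N^2}\Big(1-\frac{|T|}{N^2}\Big)e^{2\pi iTy}\ ,\qquad
0\leq\Phi(y)\leq\min\Big\{N^2,\frac1{4N^2\|y\|^2}\Big\}\ .
\]
By the previous bound, $\E\,\Phi(\Lambda-s)\geq1-2^Le^{-2L}>3/4$.

By Hoeffding's inequality, the probability that some $|z_k|$ exceeds $K$ is at most $2Ke^{-K^2/R}=2Ke^{-88L}$. If the lemma failed for $s$, we would have $\Phi(\Lambda-s)\leq1/4$ outside this event. Then $\E\,\Phi(\Lambda-s)\leq1/4+2K2^Le^{-88L}<3/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{uniform}, part 1]
The lower bound is Proposition~\ref{adic} with $d=1$.

For the upper bound, let $s$ be real and take $z_2,\ldots,z_K$ from Lemma~\ref{cover}. As $n$ is large, $K\leq M/4$. For each $k$, add up $|z_k|$ copies of the step of Lemma~\ref{steps} whose sign is that of $z_k$, and then add a suitable step $(j,j)$. Since $\sum_kk|z_k|\leq K^3$, it follows that $(s+\theta,s-\theta)$ is a step, where
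\[
\theta=6K^3/M+1/N=O(n^6/N)\ .
\]
As $s$ was arbitrary, $H(t+s)\geq H(t)+s-2\theta$ for all real $s$ and $t$. Taking $(t,s)=(0,u)$ and $(t,s)=(u,-u)$ gives $|H(u)-u|\leq2\theta$ for all $u$. In particular, $|g(m)-\log m|\leq2\theta$ for $m\leq M$.

By Lemma~\ref{reduce}, used with $i=n$ and with $i=n-1$, we get $|f(m/N)+\log(m/N)|\leq2\theta$ for all $m\leq M$ and for all even $m\leq N$. An odd $m>M$ lies between two even numbers in $[M,N]$. As $f$ is monotone, this adds at most $\log(1+1/M)\leq3/N$ to the error. Thus
\begin{equation}\label{Delta}
\Delta:=\max_{1\leq m\leq N}|f(m/N)+\log(m/N)|=O(n^6/N)\ ,
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{general}]
The proof of Eq.~\ref{Delta} used only formulae over the fresh letters, so it applies to every $\pr$. Let $x=\pr(\phi)\geq1/N$. Since $\phi$ is independent of all formulae over the fresh letters,
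\begin{equation}\label{prod}
f(xa/N)=f(x)+f(a/N)\qquad(1\leq a\leq N)\ .
\end{equation}

Let $m=\lfloor xN\rfloor\geq1$. Then $N/2<m/x\leq N$, so $a=\lfloor m/x\rfloor$ and $b=\lceil m/x\rceil$ lie in $[N/2,N]$. From $xa\leq m\leq xb$ and Eq.~\ref{prod} we get
\[
f(m/N)-f(a/N)\leq f(x)\leq f(m/N)-f(b/N)\ .
\]
So $f(x)$ is within $2\Delta$ of the interval $[\log(a/m),\log(b/m)]$. This interval contains $-\log x$ and has length at most $3/N$. Hence $|f(x)+\log x|=O(n^6/N)$.

It remains to prove the bound $O(1/(xN))$. We may assume $xM\geq8$, since otherwise $1/x>n^6$ for large $n$. Let $M/2\leq2^t<M$, and now put $a=\lfloor2^t\rfloor$, $b^-=\lfloor xa\rfloor$ and $b^+=\lceil xa\rceil$. Then $1\leq b^\pm\leq M$, and Eq.~\ref{prod} gives
\[
g(b^-)\leq g(a)-f(x)\leq g(b^+)\ .
\]
Both $b^\pm$ are within $2$ of $x2^t\geq xM/2\geq 4$. Hence $|\log b^\pm-t-\log x|\leq\theta'$, where $\theta'=8/(xM)$. It follows that
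\[
H(t+\log x-\theta')\leq H(t)-f(x)\leq H(t+\log x+\theta')\ .
\]
Thus $(\log x+\theta',-f(x))$ and $(-\log x+\theta',f(x))$ are steps, and so $|f(x)+\log x|\leq\theta'=16/(xN)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{change}]
Extension divides the probability of each world by $N$. So the possible models of a formula over $\Sigma$ are the completions of its possible models before extension, and the same holds for its most probable models. Hence, up to worlds of probability zero, $\psi$ is equivalent to a formula over $\Sigma$. Apply Proposition~\ref{general} to this formula and to $\phi$.
\end{proof}

\subsection{The exact order}

\noindent Besides the estimates of Chebyshev and Mertens for primes, we use two results from the literature.

\begin{description}
\item[(MR)] \cite[Theorem~1.7; see also Theorem~1.9]{MR20} For every $\eta>0$ there are integers $J\geq2$ and $X_0$ with the following property. If $X\geq X_0$ and $F$ is a multiplicative function with $|F|=1$, then there is $t\in[-X,X]$ such that
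\[
\Big|\frac1J\sum_{x<m\leq x+J}F(m)\Big|\leq\Big|\frac1X\sum_{X<m\leq2X}F(m)m^{-it}\Big|+\eta
\]
for all but at most $X/2$ integers $x\in[X,2X]$.\footnote{The cited theorem approximates the short average by the long one times $J^{-1}\int_x^{x+J}u^{it}du$, a factor of modulus at most $1$. For $0<\delta<1/1000$, the error is $\delta+O(\log\log J/\log J)+o_{X\to\infty}(1)$ outside $O(XJ^{-\delta/15}+X^{1-\delta^4/10^{16}})$ integers, uniformly in $F$. Choose $\delta$, then $J$, then $X_0$.}
\item[(BT)] (Brun--Titchmarsh inequality~\cite{MV73}) If $V>q$, a residue class coprime to $q$ contains at most $2V/(\varphi(q)\ln(V/q))$ primes in $(V,2V]$, where $\varphi$ is Euler's function.
\end{description}

\noindent Put
\[
X=M/4\ ,\qquad h(m)=\frac{M}{24}\,\big(g(m)-\log m\big)\ .
\]
Then $h$ is completely additive, $h(2)=0$, and $|h(3)|\leq1$ by Lemma~\ref{steps}. Since $g$ is increasing up to $M$,
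\begin{equation}\label{oneside}
h(m+1)\geq h(m)-1\qquad(X/4\leq m<4X)\ .
\end{equation}
We first show that $h$ is nearly constant on most integers of size about $X$, and then that this remains true within arithmetic progressions.

\begin{lemma}\label{conc}
For every $\delta>0$ there are $B$ and $n_1$, depending only on $\delta$, with the following property. If $n\geq n_1$, then there is a real $A$ such that $|h(m)-A|\leq B$ for all but at most $\delta X$ integers $m\in(X/8,2X]$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small, take $J$ from (MR), and let $n$ be large in terms of $\eta$. Put $\tau_0=\eta/(24J)$ and $F_\tau(m)=e^{i\tau h(m)}$. Write $\E$ for the average over the integers $m\in(X,2X]$.

Since $h(X)=h(4X)=0$, Eq.~\ref{oneside} gives $\sum_{X\leq m<4X}|h(m+1)-h(m)|\leq6X$. Consequently,
\[
\sum_{x\leq m<x+J}|h(m+1)-h(m)|\leq24J
\]
for all but at most $X/4$ integers $x\in[X,2X]$. Fix $\tau\in[0,\tau_0]$. Some such $x$ is not exceptional in (MR) for $F_\tau$, and it satisfies $|F_\tau(m)-F_\tau(x)|\leq\eta$ for $x<m\leq x+J$. Hence $|\E\,F_\tau(m)m^{-it}|\geq1-2\eta$ for some $t\in[-X,X]$. For a suitable $\zeta$ with $|\zeta|=1$, this gives $\E|F_\tau(m)-\zeta m^{it}|^2\leq4\eta$, and so
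\begin{equation}\label{close}
\E|F_\tau(m)-\zeta m^{it}|\leq2\sqrt\eta\ .
\end{equation}

There are at least $X/7$ integers $a\in(X/3,X/2]$. For each of them, $3a$ and $4a$ lie in $(X,2X]$, and $F_\tau(3a)=F_\tau(3)F_\tau(4a)$. Thus
\[
|(3/4)^{it}-F_\tau(3)|\leq|F_\tau(3a)-\zeta(3a)^{it}|+|F_\tau(4a)-\zeta(4a)^{it}|\ .
\]
Averaging over $a$, and using Eq.~\ref{close} and $|F_\tau(3)-1|\leq\eta$, we get $|(3/4)^{it}-1|\leq29\sqrt\eta$. So $t$ is within $O(\sqrt\eta)$ of an integer multiple of $2\pi/\ln(4/3)>21$. For small $\eta$ this leaves two cases.
\begin{description}
\item[Case $|t|=O(\sqrt\eta)$.] Then Eq.~\ref{close} gives $|\E F_\tau|\geq1-O(\sqrt\eta)\geq0.9$.
\item[Case $20\leq|t|\leq X$.] Then $|m^{it}-\int_{m-1}^mu^{it}du|\leq1/2$ for $m>X$, and $|\int_X^{2X}u^{it}du|\leq3X/20$. So Eq.~\ref{close} gives $|\E F_\tau|\leq0.65+2\sqrt\eta\leq0.7$.
\end{description}
The function $\tau\mapsto|\E F_\tau|$ is continuous and equals $1$ at $0$. Hence the first case holds for every $\tau\in[0,\tau_0]$.

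Let $m,m'$ be independent and uniform in $(X,2X]$, and let $Z=h(m)-h(m')$. Then $\E(1-\cos\tau Z)=1-|\E F_\tau|^2=O(\sqrt\eta)$ for $\tau\in[0,\tau_0]$. If $|Z|\geq2/\tau_0$, the average of $1-\cos\tau Z$ over this interval is at least $1/2$. So $|Z|\geq2/\tau_0$ has probability $O(\sqrt\eta)$. Taking $B=2/\tau_0$ and $A=h(m')$ for a suitable $m'$ leaves $O(\sqrt\eta\,X)$ exceptions in $(X,2X]$. As $h(2m)=h(m)$, there are at most four times as many in $(X/8,2X]$. It remains to choose $\eta$ small in terms of $\delta$.
\end{proof}

\begin{lemma}\label{prog}
There are absolute constants $c_1,B_1>0$ such that, for large $n$, there is a real $A$ with the following property. For every prime power $q$ with $2\leq q\leq X^{c_1}$ and each $\sigma=\pm1$, at most $X/(20q)$ elements $m$ of
\[
\cA=\{m\in\mathbb{Z}: X/4\leq m\leq X,\ m\equiv\sigma\ (\mathrm{mod}\ q)\}
\]
satisfy $|h(m)-A|>B_1$.
\end{lemma}

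\begin{proof}
Put $c_1=e^{-41}/16$. Take $A$ and $B$ from Lemma~\ref{conc}, for an absolute $\delta$ to be chosen below, and put $B_1=3B$.

\emph{Most elements have a prime factor of medium size.} Call a prime $v$ \emph{medium} if $X^{2c_1}<v\leq X^{1/8}$. By Mertens' estimate, the sum $S$ of the reciprocals of the medium primes is $41+o(1)$. Let $\omega(m)$ count the medium primes dividing $m$, and let $Y=3X/(4q)$. For $d$ coprime to $q$, the set $\cA$ contains $Y/d+O(1)$ multiples of $d$. Medium primes are coprime to $q$, so expanding the square gives
\[
\sum_{m\in\cA}(\omega(m)-S)^2\leq YS+O(X^{1/4})\ .
\]
Hence at most $Y/40+O(X^{1/4})\leq X/(40q)$ elements of $\cA$ have no medium prime factor.

\emph{Exchanging factors.} Let $V$ be a power of two with $X^{2c_1}/2\leq V<X^{1/8}$. Let $\cV$ be the set of primes in $(V,2V]$, and let $\cU$ be the set of integers in $[X/(8V),X/V]$. Every element of $\cA$ with a medium prime factor equals $uv$ with $(u,v)\in\cU\times\cV$, for some such $V$. All products $uv$ with $(u,v)\in\cU\times\cV$ lie in $(X/8,2X]$.

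Call $(u,v)\in\cU\times\cV$ \emph{bad} if $|h(uv)-A|>B$, and let $b_V$ be the number of bad pairs. An integer up to $2X$ has $O(1)$ prime factors above $X^{2c_1}/2$, so Lemma~\ref{conc} gives $\sum_Vb_V=O(\delta X)$.

Call $(u,v)$ \emph{marked} if $uv\equiv\sigma\pmod q$. Each $v$ lies in at most $|\cU|/q+1=O(|\cU|/q)$ marked pairs. Each $u$ lies in $O(|\cV|/q)$ marked pairs. Indeed, there are none unless $u$ is coprime to $q$, and then the bound follows from (BT), because $\varphi(q)\geq q/2$, $q\leq\sqrt{2V}$ and $V/\ln V=O(|\cV|)$.

Let $e_V$ be the number of marked pairs $(u,v)$ with $|h(uv)-A|>3B$. For such a pair and any $(u',v')\in\cU\times\cV$, the identity
\[
h(uv)=h(uv')+h(u'v)-h(u'v')
\]
shows that one of $(u,v')$, $(u',v)$ and $(u',v')$ is bad. We count the quadruples $(u,v,u',v')$ by choosing the bad pair first. In each of the three cases, the bounds on marked pairs leave $O(|\cU||\cV|/q)$ choices for the other two entries. Thus
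\[
e_V\,|\cU||\cV|=O\big(b_V\,|\cU||\cV|/q\big)\ ,
\]
and $\sum_Ve_V=O(\delta X/q)$. The implied constant is absolute, so we can fix $\delta$ such that this sum is at most $X/(40q)$. Adding the elements without a medium prime factor proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{uniform}, part 2]
Only the upper bound remains. Put $Q=X^{c_1}/2$. Let $q$ be a prime power with $2\leq q\leq Q$, and let $q'$ be the power of two in $[q,2q)$. There are more than $X/(5q)$ integers $a\in(X/(4q),X/(2q)]$. For each of them, the four numbers $qa\pm1$ and $q'a\pm1$ lie in $[X/4,X]$. By Lemma~\ref{prog}, applied to $q$ and $q'$ with both signs, we can choose $a$ such that $h$ is within $B_1$ of $A$ at all four numbers.

By Eq.~\ref{oneside},
\[
h(qa-1)-1\leq h(qa)\leq h(qa+1)+1\ .
\]
So $|h(qa)-A|\leq B_1+1$, and likewise $|h(q'a)-A|\leq B_1+1$. Since $h(q')=0$,
\[
|h(q)|=|h(qa)-h(q'a)|\leq2B_1+2\ .
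\]

For a prime $v\leq Q$, apply this to the largest power $v^j\leq Q$. As $j\geq\log Q/(2\log v)$, we get $|h(v)|=O((\log v)/n)$. Summing over the odd prime factors of $m$, with multiplicity, gives
\begin{equation}\label{final}
|g(m)-\log m|=O\big(\rho(m)/(nN)\big)\qquad(1\leq m\leq Q)\ .
\end{equation}
Let $c=c_1/2$. Suppose that $\phi$ contains $k\leq cn$ letters and has $m$ models over them. For large $n$ we have $m\leq2^k\leq Q$. By Lemma~\ref{reduce}, $\km(\phi)-\kms(\phi)=\log m-g(m)$. As $\rho(m)=\rho(\pr(\phi))$, Eq.~\ref{final} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rational}]
Write $\pr(\phi)=a/b$ in lowest terms, and let $n$ be so large that $b\leq Q$. Conjoining $\phi$ with a formula of probability $b/N$ over the fresh letters gives $f(a/b)=f(a/N)-f(b/N)=g(b)-g(a)$. Eq.~\ref{final} was derived from formulae over the fresh letters alone, so it holds for every $\pr$. Hence
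\[
I_n(\phi)=O\big((\rho(a)+\rho(b))/(nN)\big)\ .
\]
This is $0$ if $a/b$ is a power of two. Otherwise $\rho(a/b)\neq0$, and Proposition~\ref{adic} gives a lower bound of order $1/(nN)$.
\end{proof}

\end{document}
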